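# Maximal Multiplier Sets and Strongest Tests for Optimality in Finite-Dimensional Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex program

$$\text{(P)}\qquad \mu=\inf\{f(x): g^k(x)\le 0,\ k\in\mathcal P\},$$

with real-valued convex functions on $R^n$, an arbitrary index set $\mathcal P$, and a nonempty feasible set $F$. A *multiplier set* is a convex set containing $F$ on which the Lagrange multiplier relation holds for every convex objective with $\mu$ finite. For finitely many differentiable constraints, Wolkowicz obtained such a set from the directions of constancy of one faithfully convex function. We describe all multiplier sets, assuming neither differentiability, nor faithful convexity, nor finiteness of $\mathcal P$. The description involves two integers $r\ge0$ and $\varepsilon\in\{0,1\}$ and a family $\mathcal M$ of extreme inequalities of $F$. Among the multiplier sets whose relative interior meets $F$, every maximal one has dimension $n-r-\varepsilon$, and we construct one. Among all multiplier sets, a maximal one exists iff either $\varepsilon=0$, or $r=0$ and $\mathcal M=\varnothing$. We also find the least dimension of a cone that completes the Kuhn–Tucker conditions at a given point, and the least number of redundant affine constraints that restore ordinary multipliers for all objectives.

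**Key Words.** Characterization of optimality, Lagrange multipliers, multiplier sets, strongest optimality conditions, regularization, extreme rays.

## 1. Introduction

Let $f$ and $g^k$, $k\in\mathcal P$, be convex functions from $R^n$ to $R$. We are concerned with the *convex program*

$$\text{(P)}\qquad \mu=\inf\{f(x): g^k(x)\le 0,\ k\in\mathcal P\},$$

whose feasible set $F$ is assumed nonempty. The set $\mathcal P$ may be infinite, so semi-infinite and semidefinite programs are included. We call a convex set $\Omega\supset F$ a *multiplier set* if, for every convex $f:R^n\to R$ with $\mu$ finite, there are $\lambda_k\ge0$, only finitely many nonzero, such that

$$f(x)+\sum_{k\in\mathcal P}\lambda_kg^k(x)\ge\mu,\qquad\text{for all }x\in\Omega. \tag{1}$$

Each multiplier set gives a test for optimality that needs no constraint qualification, and a larger set gives a stronger test.

For finite $\mathcal P$, the tests of Refs. 1–3 use the directions of constancy of the constraints that vanish on $F$. Wolkowicz (Ref. 4, Theorem 3.1) enlarged the resulting set by using the directions of constancy of one weighted sum $h$ of these constraints. His theorem assumes that the data are differentiable and that $h$ is faithfully convex. Otherwise it needs closure conditions, which can fail. He also optimized the weights, which gains at most one dimension.

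For cone constraints, multiplier sets are supplied by facial reduction and its strengthenings (Refs. 5–7). Facial reduction has recently been extended to sums of convex functions (Refs. 8–9). It is also known that the validity of a test, or of (1) for all objectives, is equivalent to an identity between certain cones (Refs. 3, 10–12). Such an identity does not say which sets satisfy it or how large they can be. For semidefinite systems, and more generally for linear systems over nice cones, Pataki (Ref. 13) decided when $R^n$ itself is a multiplier set. Regularization by finitely many redundant constraints is studied in Refs. 3, 14.

In this paper, we determine all multiplier sets of (P) (Theorem 3.1). Under the hypotheses of Ref. 4, this yields an explicit subspace that replaces the cone used there (Corollary 3.2). In Example 3.1, the sets of Refs. 1–4 reduce to a point, while ours has dimension $n-2$. We then show how far such improvements can go. We find the maximal multiplier sets whose relative interior meets $F$ (Theorem 4.1), and we decide when a maximal multiplier set exists without that restriction (Theorem 4.2). We answer the corresponding questions for tests at a single point (Theorem 4.3), and we count the affine constraints needed to regularize (P) (Corollary 4.1). To our knowledge, these extremal problems had not been solved, even for convex quadratic constraints.

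All results are for $R^n$. We do not treat the extension to locally convex spaces mentioned in Ref. 4.

## 2. Preliminaries

After a translation, we may and do assume that

$$0\in\operatorname{ri}F,\qquad\text{so that}\qquad V=\operatorname{aff}F\ \text{ is a subspace}.$$

Cones contain the origin. For $X\subset R^n$, put

$$X^+=\{s:\langle s,x\rangle\ge0,\text{ for all }x\in X\},\qquad T(X,x)=\operatorname{cl}\operatorname{cone}(X-x).$$

We use the following standard facts (Ref. 15).

- **(S1)** If a convex $\varphi:R^n\to R$ is nonnegative on a nonempty convex set $X$, then some affine function $a\le\varphi$ is nonnegative on $X$.
- **(S2)** A closed convex cone that contains no line is generated by its extreme rays.
- **(S3)** A convex set whose closure is a subspace equals that subspace.
- **(S4)** A closed convex set that contains a translate of a subspace is invariant under translation by that subspace.
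- **(S5)** A convex $\varphi:R^n\to R$ attains its minimum over a convex set $X$ at $x\in X$ iff $\partial\varphi(x)\cap(X-x)^+\ne\varnothing$. Subdifferentials of real-valued convex functions add.
- **(S6)** (Slater) Finitely many convex constraints that are strictly satisfied at a point of a convex ground set admit Lagrange multipliers over that set, whenever the optimal value is finite.

Let $\mathcal P(x)$ index the constraints active at $x\in F$, and let $\mathcal P^=$ index those that vanish on $F$. A convex function that attains its maximum over $F$ at $0$ is constant on $F$, so $\mathcal P^==\mathcal P(0)$. Let $B(x)$ be the convex cone generated by the sets $\partial g^k(x)$, $k\in\mathcal P(x)$.

A convex function $h$ is *faithfully convex* if it is affine on a line whenever it is affine on a segment of that line. Its directions of constancy then form a subspace $D_h^=$ that does not depend on the base point. The result that we improve is the following.

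**Theorem 2.1** (Ref. 4, Theorem 3.1). Let $\mathcal P$ be finite, and let $f$ and all $g^k$ be differentiable. Suppose that

$$h=\sum_{k\in\mathcal P^=}\alpha_kg^k\ \text{ is faithfully convex},\quad \alpha_k\ge0,\quad \alpha_k>0\text{ if }g^k\text{ is not affine}. \tag{2}$$

Then $x^*\in F$ is optimal iff $\nabla f(x^*)+B(x^*)$ meets $(D_h^=)^\perp$.

Let $\mathcal G$ be the set of finite nonnegative combinations of the $g^k$, including $0$. We need two convex cones of affine functions on $R^n$:

$$\mathcal A(X)=\{a: a\le0\text{ on }X\},\qquad \mathcal B=\{a: a\le g\text{ on }R^n,\text{ for some }g\in\mathcal G\}.$$

The cone $\mathcal B$ lies in $\mathcal A(F)$ and contains the constant $-1$. The next lemma is a form of the known dual criterion (Refs. 11–12). We include its short proof.

**Lemma 2.1.** A convex set $\Omega\supset F$ is a multiplier set iff

$$\mathcal A(F)=\mathcal B+\mathcal A(\Omega). \tag{3}$$

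**Proof.** The inclusion $\supset$ always holds. Let $\Omega$ be a multiplier set, and let $\omega\in\mathcal A(F)$. The objective $-\omega$ has finite value $\mu\ge0$, so $g-\omega\ge0$ on $\Omega$ for some $g\in\mathcal G$. By (S1), some affine $a\le g-\omega$ is nonnegative on $\Omega$. Then

$$\omega=(a+\omega)+(-a)\in\mathcal B+\mathcal A(\Omega).$$

Conversely, assume (3), and let $\mu$ be finite. By (S1), some affine $a\le f-\mu$ is nonnegative on $F$. Write $-a=\beta+\omega$, with $\beta\le g\in\mathcal G$ and $\omega\in\mathcal A(\Omega)$. On $\Omega$, we get $f-\mu+g\ge a+\beta=-\omega\ge0$. □

**Lemma 2.2.** Put $B_0=B(0)$. For every $x\in F$,

$$B(x)=\{s:\langle s,\cdot-x\rangle\in\mathcal B\},\qquad B(x)\cap V^\perp=B_0 .$$

**Proof.** In the first identity, $\subset$ is the subgradient inequality. Conversely, let $\langle s,\cdot-x\rangle\le\sum\lambda_kg^k$, with all $\lambda_k>0$. Evaluation at $x$ shows that these $g^k$ are active at $x$. Hence $s$ is a subgradient of the sum at $x$, and $s\in B(x)$ by (S5).

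A linear function that is nonpositive on $F$ vanishes on $V$, so $B_0\subset V^\perp$. For $s\in V^\perp$, the function $\langle s,\cdot-x\rangle$ does not depend on $x\in F$. This gives the second identity. □

In particular, $B_0$ does not depend on which point of $\operatorname{ri}F$ was taken as the origin. Define

$$C=-B_0^+=\{d:(g^k)'(0;d)\le0,\ k\in\mathcal P^=\},\qquad E=C\cap(-C)=B_0^\perp .$$

Then $V\subset E\subset C$. Our two integers are

$$r=\dim E-\dim V,\qquad \varepsilon=\begin{cases}0,&\text{if }C=E,\\1,&\text{if }C\ne E.\end{cases}$$

A linear function that is nonpositive on $B_0$ and zero at a point of $\operatorname{ri}B_0$ vanishes on $B_0$. Therefore,

$$\{d\in C:\langle b,d\rangle\ge0\}=E,\qquad\text{for every }b\in\operatorname{ri}B_0. \tag{4}$$

By (4) and (S3), $\varepsilon=0$ iff $0\in\operatorname{ri}B_0$. For semidefinite systems, $\varepsilon=0$ and $r=0$ are the two conditions in Ref. 13, Theorem 3 (see Example 4.2).

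A *frame* is a list $u_0,\dots,u_r\in V^\perp$ such that

$$u_0+\dots+u_r\in\operatorname{ri}B_0,\qquad \{d\in E:\langle u_i,d\rangle=0,\ i=0,\dots,r\}=V.$$

This is a variant of a minimal positive basis (Ref. 16). Frames exist: take a basis $u_1,\dots,u_r$ of $E\cap V^\perp$ and put $u_0=b-u_1-\dots-u_r$, with $b\in\operatorname{ri}B_0$.

**Lemma 2.3.** For a closed convex cone $K\supset V$, the following are equivalent:

(i) $K\cap C=V$;

(ii) $K^+-B_0=V^\perp$;

(iii) $K^+$ contains a frame.

**Proof.** The convex cone $K^+-B_0$ has polar $K\cap C$. So (i) says that its closure is $V^\perp$, which is equivalent to (ii) by (S3).

Assume (ii), and take any frame $(u_i)$. There are $b_i\in B_0$ with $u_i+b_i\in K^+$. These vectors again form a frame, because $b_i\perp E$ and $\operatorname{ri}B_0+B_0\subset\operatorname{ri}B_0$.

Assume (iii), and let $(u_i)$ be a frame in $K^+$ with sum $b$. If $d\in K\cap C$, then all $\langle u_i,d\rangle\ge0$, so $d\in E$ by (4). Thus $\langle b,d\rangle=0$, every $\langle u_i,d\rangle$ is zero, and $d\in V$. □

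We call a subspace $L$ *transversal* if $L\cap C=V$.

**Lemma 2.4.** Every transversal subspace lies in a transversal subspace of codimension exactly $r+\varepsilon$. In particular, none has smaller codimension.

**Proof.** Let $L$ be transversal. If $\varepsilon=0$, put $b=0$. If $\varepsilon=1$, let $b$ be the sum of a frame in $L^\perp$; then $b\neq0$. In both cases,

$$b\in\operatorname{ri}B_0,\qquad L+E\subset b^\perp,\qquad \dim b^\perp=n-\varepsilon.$$

Choose $U$ with $b^\perp=(L+E)\oplus U$, and put $L'=L+U$. By (4),

$$L'\cap C=L'\cap E=L\cap E=V.$$

Since $L'+E=b^\perp$, we have $\dim L'=n-\varepsilon-r$. □

It remains to account for the boundary of $F$ within $V$. Let $\mathcal N$ be the cone of affine functions on $V$ that are nonpositive on $F$. It is closed and contains no line, and each of its nonzero members is negative at $0$. An *extreme inequality* is a generator $\ell$ of an extreme ray of $\mathcal N$, normalized by $\ell(0)=-1$. We call it *missing* if it is not the restriction to $V$ of a member of $\mathcal B$. Let $\mathcal M$ be the set of missing inequalities, and put

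$$\hat F=\{x\in V:\ell(x)\le0,\text{ for all }\ell\in\mathcal M\}.$$

Since $-1\in\mathcal B$, missing inequalities are nonconstant. Hence $\hat F=V$ iff $\mathcal M=\varnothing$.

Finally, a convex set $\Omega\supset F$ is *centered* if its relative interior meets $F$. This is equivalent to $0\in\operatorname{ri}\Omega$, and it implies $T(\Omega,0)=\operatorname{span}\Omega$. By continuity, the closure of a multiplier set is a multiplier set.

## 3. General Test for Optimality

We solve (3) for $\Omega$ by treating the lineality space of $\mathcal A(F)$ and its pointed part separately. A related splitting is used in Ref. 17 for linear semi-infinite systems with $\Omega=R^n$.

**Theorem 3.1.** For a convex set $\Omega\supset F$, the following are equivalent:

(i) $\Omega$ is a multiplier set;

(ii) the two conditions

$$T(\Omega,0)\cap C=V, \tag{5}$$

$$\text{every }\ell\in\mathcal M\text{ has an extension in }\mathcal A(\Omega) \tag{6}$$

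hold;

(iii) there are a frame $(u_i)$ and affine extensions $\omega_\ell$ to $R^n$ of the functions $\ell\in\mathcal M$, such that

$$\Omega\subset\{x:\langle u_i,x\rangle\ge0,\ i=0,\dots,r;\ \ \omega_\ell(x)\le0,\ \ell\in\mathcal M\}. \tag{7}$$

If $\Omega$ is centered, these are also equivalent to:

(iv) $\operatorname{span}\Omega$ is transversal and $\Omega\cap V\subset\hat F$.

For every multiplier set $\Omega$ and every convex $f$, a point $x^*\in F$ is optimal for (P) iff

$$\big(\partial f(x^*)+B(x^*)\big)\cap(\Omega-x^*)^+\ne\varnothing. \tag{8}$$

**Proof.** Put $K=T(\Omega,0)$. Then $K\supset V$ and $K^+=\Omega^+$.

(i) ⇒ (ii). Let $s\in V^\perp$. By (3), $-\langle s,\cdot\rangle=\beta+\omega$, with $\beta\in\mathcal B$ and $\omega\in\mathcal A(\Omega)$. Both terms are nonpositive at $0$, and their sum is zero there, so both are linear. Lemma 2.2 then gives $s\in K^+-B_0$. Since $K^+-B_0\subset V^\perp$ always holds, Lemma 2.3 yields (5).

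Now let $\ell\in\mathcal M$. Extend it in any way to an affine function on $R^n$, and write the extension as $\beta+\omega$ by (3). The restrictions of $\beta$ and $\omega$ to $V$ lie in $\mathcal N$. By extremality, both are nonnegative multiples of $\ell$. Since $\ell$ is missing, $\beta|_V=0$. Thus $\omega$ extends $\ell$, which proves (6).

(ii) ⇒ (i). Consider the convex cone

$$\mathcal S=\mathcal B+\mathcal A(\Omega)\subset\mathcal A(F).$$

By (5) and Lemmas 2.2–2.3, $\mathcal S$ contains every affine function that vanishes on $V$. Each extreme inequality is the restriction of a member of $\mathcal B$ or, by (6), of a member of $\mathcal A(\Omega)$. By (S2), every member of $\mathcal N$ is therefore the restriction of a member of $\mathcal S$. So each $a\in\mathcal A(F)$ is a member of $\mathcal S$ plus an affine function that vanishes on $V$. Hence $a\in\mathcal S$, and Lemma 2.1 applies.

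(ii) ⇔ (iii). This is the equivalence of (i) and (iii) in Lemma 2.3.

(ii) ⇔ (iv). Let $\Omega$ be centered, and put $L=\operatorname{span}\Omega$. Then (5) says that $L$ is transversal, and (6) implies $\Omega\cap V\subset\hat F$. Conversely, assume this inclusion, and let $\ell=\langle y,\cdot\rangle-1\in\mathcal M$. The gauge $p$ of $\Omega$ is finite and sublinear on $L$. Since $\ell\le0$ on $\Omega\cap V$, we have $\langle y,\cdot\rangle\le p$ on $V$. The Hahn–Banach theorem gives a linear extension to $L$ that is bounded above by $p$, hence by $1$ on $\Omega$. Extending it to $R^n$ and subtracting $1$ proves (6).

It remains to prove the test. Let $x^*$ be optimal, and take multipliers as in (1). Evaluating (1) at $x^*$ shows that $\lambda_k=0$ for $k\notin\mathcal P(x^*)$, and that $x^*$ minimizes $f+\sum\lambda_kg^k$ over $\Omega$. Then (S5) gives (8). Conversely, let $s\in\partial f(x^*)$ and $b\in B(x^*)$ satisfy $s+b\in(\Omega-x^*)^+$. For $x\in F$,

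$$f(x)-f(x^*)\ge\langle s,x-x^*\rangle\ge\langle s+b,x-x^*\rangle\ge0. \qquad\square$$

**Corollary 3.1.** The set $\hat F$ is the largest multiplier set contained in $V$. For every transversal subspace $V\oplus W$, the set $\hat F+W$ is a centered multiplier set. The subspace $W$ can be chosen so that this set has dimension $n-r-\varepsilon$.

**Proof.** Every convex set between $F$ and $V$ is centered. The set $\hat F+W$ is centered, spans $V\oplus W$, and meets $V$ in $\hat F$. Apply Theorem 3.1(iv), and apply Lemma 2.4 to the transversal subspace $V$. □

For finitely many constraints, $\hat F$ can often be found without examining extreme rays.

**Proposition 3.1.** Let $\mathcal P$ be finite.

(a) The set $F^==\{x:g^k(x)\le0,\ k\in\mathcal P^=\}$ is contained in $\hat F$.

(b) If the $g^k$, $k\in\mathcal P^=$, are differentiable, then their gradients are constant on $F$, and

$$\hat F=\bigcap\{z+T(F,z): z\in F,\ \mathcal P(z)=\mathcal P^=\}. \tag{9}$$

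(c) If (2) holds, with or without differentiability, then $\mathcal M=\varnothing$ and $D_h^=$ is transversal.

**Proof.** (a) The constraints outside $\mathcal P^=$ are negative at $0$. So $F^=$ and $F$ coincide near $0$, and $F^=\subset V$. By (S6), $F^=$ is a multiplier set. Now use Corollary 3.1.

(b) For $k\in\mathcal P^=$, we have $\nabla g^k(0)\in B_0\subset V^\perp$. Thus $\langle\nabla g^k(0),\cdot\rangle$ is a minorant of $g^k$ that agrees with it on $F$. It follows that $\nabla g^k$ is constant on $F$.

Let $Z$ be the right side of (9). It contains $F$, and the choice $z=0$ shows that $Z\subset V$. Recall that $z+T(F,z)$ is the solution set of the inequalities $\omega\le0$, where $\omega\in\mathcal A(F)$ and $\omega(z)=0$. We claim that

$$F=\{y\in Z:g^k(y)\le0,\ k\notin\mathcal P^=\}.$$

Suppose that $y$ lies in the right side but not in $F$. The last point of $F$ on the segment $[0,y]$ is $z=ty$, with $0<t<1$. By convexity, $\mathcal P(z)=\mathcal P^=$. As $z\notin\operatorname{ri}F$, there is $\omega\in\mathcal A(F)$ with $\omega(z)=0>\omega(0)$. Then $\omega(y)>0$, contrary to $y\in Z$. This proves the claim. By (S6), $Z$ is a multiplier set, so $Z\subset\hat F$.

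Conversely, let $z\in F$ satisfy $\mathcal P(z)=\mathcal P^=$, so that $B(z)=B_0$. Let $\omega\in\mathcal A(F)$ vanish at $z$. Write $\omega=\beta+\omega'$, with $\beta\in\mathcal B$ and $\omega'\in\mathcal A(\hat F)$. Then $\beta(z)=0$. By Lemma 2.2, the gradient of $\beta$ lies in $B_0\subset V^\perp$, so $\beta$ vanishes on $V$. Hence $\omega\le0$ on $\hat F$, and $\hat F\subset Z$.

(c) Since $h$ vanishes on $F$, we have $V\subset D_h^=\cap C$. Let $d\in D_h^=\cap C$. Then $h(td)=0$ for all real $t$. If a sum of convex functions is affine on an interval, so is each term. Hence every $g^k$, $k\in\mathcal P^=$, is affine on the line $Rd$. Its slope is nonpositive, because $d\in C$. Therefore $d\in F^=$. With (a), we obtain

$$V\subset D_h^=\cap C\subset F^=\subset\hat F\subset V. \qquad\square$$

By (c) and Theorem 3.1(iv), $D_h^=$ is a multiplier set. So Theorem 2.1 is the case $\Omega=D_h^=$ of Theorem 3.1. Under the same hypotheses, its cone can be reduced as follows.

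**Corollary 3.2.** Assume the hypotheses of Theorem 2.1. Then $(D_h^=)^\perp$ contains a subspace $G$ of dimension $r+\varepsilon$ such that $x^*\in F$ is optimal iff the system

$$\nabla f(x^*)+\sum_{k\in\mathcal P(x^*)}\lambda_k\nabla g^k(x^*)\in G,\qquad\lambda_k\ge0, \tag{10}$$

is consistent. If all $\alpha_k>0$, the test (10) is valid with the explicit subspace

$$G=\Pi E+R\,\nabla h(x^*)\subset(D_h^=)^\perp, \tag{11}$$

where $\Pi$ is the orthogonal projector onto $(D_h^=)^\perp$ and

$$E=\{d:\langle\nabla g^k(x^*),d\rangle=0,\ k\in\mathcal P^=\}.$$

Positive weights can be chosen so that (11) has dimension $r+\varepsilon$.

**Proof.** Put $D=D_h^=$. By Proposition 3.1(c) and Theorem 3.1, the test (10) is valid whenever $G^\perp$ is transversal. The first assertion thus follows from Lemma 2.4, applied to $D$.

Let all $\alpha_k>0$, and put $b=\nabla h(x^*)$, so that $b\perp D$. The cone $B_0$ is generated by the vectors $\nabla g^k(x^*)$, $k\in\mathcal P^=$. Its relative interior consists of their combinations with positive coefficients, so $b\in\operatorname{ri}B_0$. With $G$ as in (11), we have $V\subset D\subset G^\perp$. Let $d\in G^\perp\cap C$. Then $d\in E$ by (4), so $d\perp\Pi d$, that is, $\Pi d=0$. Hence $d\in D\cap C=V$, and $G^\perp$ is transversal.

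Since $E\cap D=V$, we have $\dim\Pi E=r$. Also, $b$ is orthogonal to $D+E\supset\Pi E$. Thus $\dim G$ is $r$ if $b=0$, and $r+1$ otherwise. Positive weights with $b=0$ exist iff $0\in\operatorname{ri}B_0$, that is, iff $\varepsilon=0$. Changing to any positive weights preserves (2), because $h$ is affine on a segment or a line iff all $g^k$, $k\in\mathcal P^=$, are affine on it. □

**Example 3.1.** For $n\ge2$, take

$$g^k(x)=x_k^2-x_{k+1}\quad(1\le k<n),\qquad g^n(x)=x_n^2 .$$

Then $F=F^==\{0\}$. Every $h$ allowed in (2) is strictly convex, so $D_h^==\{0\}$. For all weights, the cone in Theorem 2.1 is therefore $R^n$. The refinement in Ref. 3 gives the same cone: each $g^k$ is badly behaved in the sense of that paper, since it increases along $e_k\in C$.

On the other hand,

$$C=\{d:d_2,\dots,d_n\ge0\},\qquad E=Re_1,\qquad r=\varepsilon=1.$$

With unit weights, (11) is the plane spanned by $e_1$ and $e_2+\dots+e_n$. So (1) holds on the subspace

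$$\{x:x_1=0,\ x_2+\dots+x_n=0\},$$

of dimension $n-2$.

**Example 3.2.** Ref. 4, Example 3.2, shows that the test with $D_h^=(x^*)$ can fail without faithful convexity. The constraints there are $g^1=x_1$, $g^2=-x_1$, and $g^3=\operatorname{dist}(\cdot,Q)^2$, where

$$Q=\{x\in R^3:x_1,x_2\ge0,\ 2x_1x_2\ge x_3^2\}.$$

Here $F$ is the ray generated by $e_2$. Using $e_2$ as the relative interior point, we find $C=E=\{d:d_1=0\}$, $r=1$, and $\varepsilon=0$. By (9), $\hat F=F$. Take $W=Re_1$ in Corollary 3.1. In the original coordinates, this shows that (1) and (8) are valid with the half-plane

$$\Omega=\{x:x_2\ge0,\ x_3=0\}.$$

## 4. Strongest Optimality Conditions

Maximality and minimality below refer to inclusion. We begin with centered sets. They include all affine multiplier sets, in particular $D_h^=$, and all multiplier sets contained in $V$.

**Theorem 4.1.** Every centered multiplier set lies in a maximal centered multiplier set. All maximal centered multiplier sets have dimension $n-r-\varepsilon$. If $V\oplus W$ is transversal and has this dimension, then $\hat F+W$ is one of them.

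**Proof.** Let $\Omega$ be a centered multiplier set, with span $L$. By Lemma 2.4, there is a transversal $L'=L\oplus U$ of dimension $n-r-\varepsilon$. The set $\Omega+U$ is centered and spans $L'$. Since $V\subset L$, it meets $V$ in $\Omega\cap V$. By Theorem 3.1(iv), it is a multiplier set. This proves the assertion about dimension.

By Theorem 3.1(iv) and Lemma 2.4, the centered multiplier sets containing $\Omega+U$ are exactly the convex sets $\Omega'$ with

$$\Omega+U\subset\Omega'\subset L',\qquad \Omega'\cap V\subset\hat F.$$

This family is closed under unions of chains, so it has a maximal member by Zorn's lemma.

Finally, let $\Omega'\supset\hat F+W$ be a centered multiplier set. We may assume it closed. Lemma 2.4 gives $\Omega'\subset V\oplus W$, and (S4) gives $\Omega'+W=\Omega'$. Hence

$$\Omega'=(\Omega'\cap V)+W\subset\hat F+W. \qquad\square$$

We now allow all multiplier sets to compete.

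**Theorem 4.2.** Exactly one of the following cases occurs.

(a) If $\varepsilon=0$, the maximal multiplier sets are the maximal centered multiplier sets. In particular, the sets $\hat F+W$ of Theorem 4.1 are maximal.

(b) If $\varepsilon=1$, $r=0$, and $\mathcal M=\varnothing$, the maximal multiplier sets are the half-spaces

$$\{x:\langle b,x\rangle\ge0\},\qquad b\in\operatorname{ri}B_0.$$

(c) If $\varepsilon=1$, and $r>0$ or $\mathcal M\ne\varnothing$, there is no maximal multiplier set.

**Proof.** *Step 1. If a maximal multiplier set $\Omega$ is not centered, then $r=0$ and $\mathcal M=\varnothing$.*

By maximality, $\Omega$ is closed. Since $0\notin\operatorname{ri}\Omega$, there are $q\in\Omega^+$ and $x^0\in\Omega$ with $\langle q,x^0\rangle>0$. Note that $q\in V^\perp$. By (5) and Lemma 2.3, we can write $-q=\gamma-b$, with $\gamma\in\Omega^+$ and $b\in B_0$. Then

$$b\in B_0\cap\Omega^+,\qquad b\perp E,\qquad\langle b,x^0\rangle>0 .$$

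Consider the convex set

$$\Omega'=\{x+e: x\in\Omega,\ e\in E,\ \|e\|\le\langle b,x\rangle\}\supset\Omega .$$

Let $\omega\in\mathcal A(\Omega)$, and let $c$ be the norm of its gradient. For $x$ and $e$ as in the definition of $\Omega'$,

$$\omega(x+e)-c\langle b,x+e\rangle\le\omega(x)+c\|e\|-c\langle b,x\rangle\le0.$$

Since $c\langle b,\cdot\rangle\in\mathcal B$, this shows that $\mathcal A(\Omega)\subset\mathcal B+\mathcal A(\Omega')$. By Lemma 2.1, $\Omega'$ is a multiplier set, and so $\Omega'=\Omega$.

The function $\langle b,\cdot\rangle$ is a positive constant on $x^0+E$. Repeated use of $\Omega'=\Omega$ therefore gives $x^0+E\subset\Omega$. By (S4), $E\subset\Omega$. Now (5) gives $E=V$. Also, (6) gives $\mathcal M=\varnothing$, because a nonconstant affine function on $V$ is not nonpositive on all of $V$.

*Step 2. If $\varepsilon=1$, no centered multiplier set $\Omega$ is maximal among all multiplier sets.*

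Let $L=\operatorname{span}\Omega$, and choose $w\in C\setminus E$. Since $L\cap C=V$, we have $w\notin L$. So

$$\Omega'=\{x-tw:x\in\Omega,\ t\ge0\}$$

is strictly larger than $\Omega$. Its tangent cone at $0$ consists of the vectors $l-tw$, with $l\in L$ and $t\ge0$. If such a vector lies in $C$, then $l\in L\cap C=V$. It follows that $-tw\in C$, which forces $t=0$. Thus $\Omega'$ satisfies (5). Any extension in (6) can be altered off $L$ so as to be constant in the direction $w$. Hence $\Omega'$ satisfies (6) as well, and it is a multiplier set.

*Step 3. Conclusion.* Steps 1 and 2 prove (c).

In case (b), a frame is a single vector $b\in\operatorname{ri}B_0$, and $b\ne0$. By Theorem 3.1(iii), the stated half-spaces are multiplier sets, and every multiplier set lies in one of them. None properly contains another. This proves (b).

Let $\varepsilon=0$. If a maximal multiplier set were not centered, Step 1 would give $C=V$ and $\mathcal M=\varnothing$. Then $R^n$ would be a multiplier set, and hence the only maximal one. As $R^n$ is centered, this is a contradiction.

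Conversely, let $\Omega$ be maximal among centered multiplier sets, with span $L$. Then $\dim L=n-r$ and $L\cap E=V$, so $L+E=R^n$. Let $\Omega'\supset\Omega$ be any multiplier set. Write $d\in T(\Omega',0)$ as $d=l+e$, with $l\in L$ and $e\in E$. Since $L\subset T(\Omega',0)$, condition (5) gives $e=d-l\in V$. Hence $\Omega'\subset L$. So $\Omega'$ is centered, and $\Omega'=\Omega$. □

**Example 4.1.** In Example 3.1 with $n=2$, the cone $C$ is the closed upper half-plane. By Theorem 3.1, each cone

$$\{x:|x_1|\le-tx_2\},\qquad t>0,$$

is a multiplier set, and every multiplier set lies in one of them. These cones increase strictly with $t$, and their union violates (5). Thus case (c) occurs for two convex quadratic constraints in the plane.

We turn to tests at one point $x^*\in F$. Following the approach of Refs. 3, 10, call a set $G\subset R^n$ *admissible* at $x^*$ if, for every convex $f:R^n\to R$,

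$$x^*\text{ is optimal}\iff\big(\partial f(x^*)+B(x^*)\big)\cap G\ne\varnothing.$$

By (S5), and by considering linear objectives, this is equivalent to

$$G-B(x^*)=T(F,x^*)^+. \tag{12}$$

Let $\mathcal M(x^*)=\{\ell\in\mathcal M:\ell(x^*)=0\}$. Write each of its members as $\ell=-\langle y_\ell,\cdot-x^*\rangle$, with $y_\ell\in V$, and put

$$\nu=\dim\operatorname{span}\{y_\ell:\ell\in\mathcal M(x^*)\}.$$

**Theorem 4.3.** Let $x^*\in F$.

(a) The least value of $\dim\operatorname{span}G$, over all sets $G$ admissible at $x^*$, is $r+\varepsilon+\nu$. It is attained by

$$G=L^\perp+\operatorname{cl}\operatorname{cone}\{y_\ell:\ell\in\mathcal M(x^*)\}, \tag{13}$$

where $L$ is any transversal subspace of codimension $r+\varepsilon$, and cone denotes the generated convex cone.

(b) A minimal admissible closed convex cone exists iff $\varepsilon=0$ or $r=\nu=0$.

**Proof.** Write $T=T(F,x^*)$ and $B=B(x^*)$, and let $\Pi_V$ be the orthogonal projector onto $V$. Since $T$ spans $V$, we have $T^+=Y+V^\perp$, where $Y=T^+\cap V$ is a closed convex cone containing no line.

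The map $y\mapsto-\langle y,\cdot-x^*\rangle|_V$ identifies $Y$ with the face $\{\ell\in\mathcal N:\ell(x^*)=0\}$ of $\mathcal N$. By Lemma 2.2, the image of $y$ is the restriction of a member of $\mathcal B$ iff $y\in-\Pi_VB$. Consequently,

$$\text{the }y_\ell\text{ generate exactly those extreme rays of }Y\text{ that are not contained in }-\Pi_VB. \tag{14}$$

(a) Let $G$ satisfy (12), and put $H=\operatorname{span}G$ and $H_0=H\cap V^\perp$. Both $G$ and $-B$ lie in $T^+$. Any $s\in V^\perp$ can be written as $\gamma-b$, with $\gamma\in G$ and $b\in B$. Since $s$ is orthogonal to $T$, so are $\gamma$ and $b$. By Lemma 2.2, it follows that $H_0-B_0=V^\perp$. By Lemmas 2.3–2.4, $H_0^\perp$ is transversal and $\dim H_0\ge r+\varepsilon$.

Projecting (12) gives $Y=\Pi_VG-\Pi_VB$. By (14) and extremality, each $y_\ell$ lies in $\Pi_VG$. Therefore,

$$\dim H=\dim H_0+\dim\Pi_VH\ge r+\varepsilon+\nu .$$

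For $G$ as in (13), the convex cone $G-B$ lies in $T^+$. It contains $L^\perp-B_0=V^\perp$. By (14) and (S2), its projection onto $V$ is $Y$. So (12) holds, and the span of $G$ has the stated dimension.

(b) Consider the auxiliary constraints

$$\langle s,d\rangle\le0\quad(s\in B),\qquad\langle s,d\rangle-1\le0\quad(s\in-T^+). \tag{15}$$

Their feasible set is $T$, whose affine hull is $V$. The counterpart of $\mathcal B$ for this system is

$$\mathcal B'=\{\langle s,\cdot\rangle:s\in B\}\cup\{\langle s,\cdot\rangle-c:s\in-T^+,\ c>0\}.$$

The members of $\mathcal B'$ that vanish on $V$ are the functions $\langle s,\cdot\rangle$ with $s\in B\cap V^\perp=B_0$. By Lemma 2.2, system (15) has the same $B_0$, $r$, and $\varepsilon$ as (P). The counterpart of $\mathcal N$ is

$$\{-\langle y,\cdot\rangle-c: y\in Y,\ c\ge0\}.$$

Its extreme rays are the ray of nonpositive constants and the rays of linear functions given by extreme rays of $Y$. By (14), system (15) has no missing inequality iff $\nu=0$. Theorem 4.2, applied after a translation, shows that (15) has a maximal multiplier set iff $\varepsilon=0$ or $r=\nu=0$.

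Now let $\Omega\supset T$ be convex. Members of $\mathcal A(T)$ that are negative at $0$ already lie in $\mathcal B'$. A linear member can decompose in $\mathcal B'+\mathcal A(\Omega)$ only into linear functions. By Lemma 2.1, $\Omega$ is thus a multiplier set of (15) iff $\Omega^+-B=T^+$, that is, iff $\Omega^+$ is admissible.

This condition is unchanged when $\Omega$ is replaced by $\operatorname{cl}\operatorname{cone}\Omega$. So maximal multiplier sets of (15) are closed convex cones. Moreover, every admissible closed convex cone $G$ is the polar of $G^+\supset T$. Polarity therefore matches the maximal multiplier sets of (15) with the minimal admissible closed convex cones. □

We say that finitely many affine constraints, each valid on $F$, *regularize* (P) if $R^n$ is a multiplier set after they are appended. An equation is appended as a pair of inequalities.

**Corollary 4.1.** Finitely many affine inequalities can regularize (P) iff $\mathcal M$ is finite. The least number needed is then

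$$|\mathcal M|\quad\text{if }r=\varepsilon=0,\qquad\qquad|\mathcal M|+r+1\quad\text{otherwise}.$$

Affine equations alone can regularize (P) iff $\mathcal M=\varnothing$. The least number of equations needed is then $r+\varepsilon$.

**Proof.** Let $\omega_1,\dots,\omega_p\in\mathcal A(F)$, and let $\Omega$ be the polyhedron on which all of them are nonpositive. By Farkas' lemma, $\mathcal A(\Omega)$ is generated by the $\omega_i$ and $-1$. Appending the $\omega_i$ therefore replaces $\mathcal B$ by $\mathcal B+\mathcal A(\Omega)$. By Lemma 2.1, they regularize (P) iff $\Omega$ is a multiplier set of (P).

Suppose that they do. By (6) and extremality, each $\ell\in\mathcal M$ is a positive multiple of some $\omega_i|_V$. This accounts for $|\mathcal M|$ distinct indices with $\omega_i(0)<0$.

The inequalities with $\omega_i(0)=0$ define $T(\Omega,0)$. If $C\ne V$, then (5) requires at least one of them. If $r\ge1$, it requires at least $r+1$, because $r$ or fewer homogeneous linear inequalities have a nonzero solution in the $r$-dimensional space $E\cap V^\perp$. This proves the lower bound. The set on the right of (7) attains it. When $C=V$, condition (5) is automatic, and the frame can be omitted.

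For equations, $\Omega$ is a subspace containing $V$. The assertion follows from Theorem 3.1(iv) and Lemma 2.4. □

**Example 4.2.** Consider the semidefinite constraint $S_0+S(x)\succeq0$, with $S$ linear, written as

$$g^v(x)=-v^t(S_0+S(x))v\le0,\qquad\text{for all }v.$$

As before, $0\in\operatorname{ri}F$. After a congruence, $S_0=\operatorname{diag}(I,0)$. Partition $S(d)$ accordingly. The constraints active at $0$ are those with $S_0v=0$, so

$$C=\{d:S_{22}(d)\succeq0\},\qquad E=\{d:S_{22}(d)=0\}.$$

Since $F\subset E$, positive semidefiniteness forces $S_{12}=0$ on $F$. Conversely, every small $d\in E$ with $S_{12}(d)=0$ is feasible. Hence

$$V=\{d\in E:S_{12}(d)=0\},\qquad r=\dim S_{12}(E).$$

On $V$, the constraint reads $I+S_{11}(x)\succeq0$ and is strictly feasible. By the conic form of Slater's theorem, $V$ is a multiplier set, so $\mathcal M=\varnothing$.

Thus exactly $r+\varepsilon$ linear equations are needed to obtain strong duality, with dual attainment, for all objectives with finite value. Pataki's characterization of well-behaved semidefinite systems (Ref. 13, Theorem 3) is the case in which this number is zero.

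**Remark 4.1.** Under the hypotheses of Theorem 2.1, we have $\mathcal M=\varnothing$ and $\nu=0$. The cone $(D_h^=)^\perp$ of Ref. 4 therefore has least dimension exactly when $\dim D_h^==n-r-\varepsilon$. In every other case, Corollary 3.2 replaces it by a proper subspace of dimension $r+\varepsilon$, and Theorem 4.3 shows that no admissible set spans fewer dimensions. Under the same hypotheses, an admissible closed convex cone that is minimal for inclusion exists iff $r\varepsilon=0$.

## References

1. ABRAMS, R. A., and KERZNER, L., *A Simplified Test for Optimality*, Journal of Optimization Theory and Applications, Vol. 25, pp. 161–170, 1978.
2. BEN-ISRAEL, A., BEN-TAL, A., and ZLOBEC, S., *Optimality Conditions in Convex Programming*, IX International Symposium on Mathematical Programming, Budapest, Hungary, 1976.
3. WOLKOWICZ, H., *Geometry of Optimality Conditions and Constraint Qualifications: The Convex Case*, Mathematical Programming, Vol. 19, pp. 32–60, 1980.
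4. WOLKOWICZ, H., *A Strengthened Test for Optimality*, Journal of Optimization Theory and Applications, Vol. 35, pp. 497–515, 1981.
5. BORWEIN, J. M., and WOLKOWICZ, H., *Characterization of Optimality for the Abstract Convex Program with Finite Dimensional Range*, Journal of the Australian Mathematical Society, Series A, Vol. 30, pp. 390–411, 1981.
6. BORWEIN, J. M., and WOLKOWICZ, H., *Regularizing the Abstract Convex Program*, Journal of Mathematical Analysis and Applications, Vol. 83, pp. 495–530, 1981.
7. TUNÇEL, L., and WOLKOWICZ, H., *Strong Duality and Minimal Representations for Cone Optimization*, Computational Optimization and Applications, Vol. 53, pp. 619–648, 2012.
8. SCOTT, M. S., *Bilateral Facial Reduction: Qualification-Free Subdifferential Calculus and Exact Duality*, arXiv:2510.12244, 2025 (revised 2026).
9. LIN, Y., et al., *Facial Reduction for Nice (and Non-Nice) Convex Programs*, Preprint, December 2025.
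10. GOULD, F. J., and TOLLE, J. W., *Geometry of Optimality Conditions and Constraint Qualifications*, Mathematical Programming, Vol. 2, pp. 1–18, 1972.
11. BOŢ, R. I., GRAD, S. M., and WANKA, G., *On Strong and Total Lagrange Duality for Convex Optimization Problems*, Journal of Mathematical Analysis and Applications, Vol. 337, pp. 1315–1325, 2008.
12. FANG, D. H., LI, C., and NG, K. F., *Constraint Qualifications for Extended Farkas's Lemmas and Lagrangian Dualities in Convex Infinite Programming*, SIAM Journal on Optimization, Vol. 20, pp. 1311–1332, 2009.
13. PATAKI, G., *Bad Semidefinite Programs: They All Look the Same*, SIAM Journal on Optimization, Vol. 27, pp. 146–172, 2017 (theorem numbers as in arXiv:1112.1436).
14. AGUNWAMBA, C. C., *Optimality Condition: Constraint Regularization*, Mathematical Programming, Vol. 13, pp. 38–48, 1977.
15. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
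16. DAVIS, C., *Theory of Positive Linear Dependence*, American Journal of Mathematics, Vol. 76, pp. 733–746, 1954.
17. DUFFIN, R. J., JEROSLOW, R. G., and KARLOVITZ, L. A., *Duality in Semi-Infinite Linear Programming*, Semi-Infinite Programming and Applications, Edited by A. V. Fiacco and K. O. Kortanek, Springer-Verlag, Berlin, Germany, pp. 50–62, 1983.
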